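# MAXIMUM LIKELIHOOD CONTROL OF MARKOVIAN DECISION PROCESSES WITH CROSSING PARAMETER FAMILIES

Claude

*Autonomous unpublished manuscript*

**– AVERAGE OPTIMALITY AND REGRET –**

## 1. Introduction

Kurano [1] and Mandl [2] studied the simplest adaptive policy for a Markovian decision process (MDP) with an unknown parameter: compute the maximum likelihood estimate at every step and act as if it were correct. They proved its average optimality under identifiability conditions. Without such conditions, Borkar and Varaiya [3] showed, for a finite parameter set, that the estimate converges to a value which need only reproduce the true transition probabilities under its own control. For compact sets, where the estimate need not converge, see [4], [5].

A parameter value whose optimal control confirms it in this way, but is in truth suboptimal, is called a *decoy*. Slivkins, Xu and Zuo [6] proved, for finite classes of bandit and episodic models with an initial sample, that decoys are exactly what causes failure, the regret being either $O(\log T)$ or linear. For infinite classes of bandits their criterion holds up to a margin; see also [7]. The usual remedy is to alter the policy, for example by the bias of Kumar and Becker [8].

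In this paper we show that the unaltered policy can be optimal in the presence of decoys. We consider finite unichain MDP's with a compact parameter set. Wherever a stationary policy cannot distinguish two parameter values, we assume that the family is smooth and locally identifiable, and that its two branches cross without tangency. The policy is then optimal for every parameter value and every return function (Theorem 1). This contains the theorem of [1].

We also find the exact price of a decoy, when it and the true value have positive transition probabilities and can be confused only with each other (Theorem 2). If the branches cross at interior points at the angle $\varphi$ in the Fisher metric, the regret is

$$T/(\log T)^{\sin\varphi+o(1)} .$$

For such pairs, tangency gives linear regret for a suitable return function. To our knowledge, both the crossing criterion and this rate are new. The rate is slow: it describes this particular policy, and policies that explore can do much better.

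The proofs use Chernoff's tangent cone expansion [9], a quantitative form of Strassen's argument [10], and a change of measure as in [11]. The effect of iterated logarithm fluctuations on the choice between models is known from order selection [12]. Lemma 7 adapts the comparison of average returns used in [8].

## 2. Definitions and Notations

Let $S=\{1,\dots,N\}$ be the states, $A=\{1,\dots,K\}$ the actions, and $r$ a real function on the set $Z=S\times A$ of *pairs*. We identify a parameter value $\theta$ with its array of transition probabilities $\theta_z(k)=q(k\mid z,\theta)$, $z\in Z$, $k\in S$. The parameter set $\Theta$ is a compact set of such arrays. An array is *positive* if all its entries are.

Write $z_t=(X_t,\Delta_t)$ for the state and action at time $t$, and $h_t=(X_0,\Delta_0,\dots,X_t)$ for the history. The initial state is arbitrary. Condition (A) of [1], the boundedness of $r$, is automatic. Throughout we assume the second condition of [1] in the following form.

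**(B)** For every $\theta\in\Theta$ and every $f:S\to A$, the chain induced by $f$ has exactly one recurrent class.

Let $\mu_f$ be the stationary distribution of the pairs under $f$ and $\theta$, and let $Z_f=Z_f(\theta)$ be its support.

**Lemma 1.**

(i) The equation
$$g(\theta)+v_\theta(s)=\max_a\{r(s,a)+\theta_{(s,a)}\cdot v_\theta\},\qquad s\in S,\tag{$*$}$$
has a solution, and $g(\theta)$ is the optimal average return.

(ii) Every probability vector $\nu$ on $Z$ with $\sum_a\nu(k,a)=\sum_z\nu(z)\theta_z(k)$ for all $k$ is a convex combination of the $\mu_f$.

(iii) The set $\mathcal O(\theta)$ of pairs attaining the maximum in $(*)$ does not depend on the solution. Moreover $\mathcal O(\eta)\subset\mathcal O(\theta)$ for all $\eta\in\Theta$ near $\theta$.

*Proof.* Parts (i) and (ii) are standard [13, Chapter 8]. For two solutions $v,v'$, the set where $v-v'$ is largest is closed under a maximizing policy for $v$. The set where it is smallest is closed under one for $v'$. By (B) these sets meet, so $v-v'$ is constant.

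Normalize by $v_\eta(1)=0$. Then $(g(\eta),v_\eta)$ solves one of finitely many nonsingular linear systems that are continuous in $\eta$, so it is bounded. Its limit points as $\eta\to\theta$ solve $(*)$. Hence it is continuous, and (iii) follows. ∎

The *regret* of a policy is $R_T(\theta)=Tg(\theta)-E_\theta\sum_{t<T}r(z_t)$. The policy is *optimal*, in the sense of [1], if $R_T(\theta)=o(T)$ for every $\theta\in\Theta$. For $z=(s,a)$ put $\gamma_\theta(z)=g(\theta)+v_\theta(s)-r(z)-\theta_z\cdot v_\theta\ge0$. Summation gives

$$R_T(\theta)=E_\theta\sum_{t<T}\gamma_\theta(z_t)+O(1).\tag{1}$$

We call $\theta'\in\Theta\setminus\{\theta\}$ an *$f$-twin* of $\theta$ if $\theta'_z=\theta_z$ for all $z\in Z_f(\theta)$. Then $Z_f(\theta')=Z_f(\theta)$ by (B), so the relation is symmetric. A *twin* is an $f$-twin for some $f$.

Let $H_z$ be the space of $x\in\mathbb R^S$ which have sum zero and vanish where $\theta_z$ does. The Fisher inner products on $H_z$ and on $H_f=\bigoplus_{z\in Z_f}H_z$ are

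$$\langle x,y\rangle_z=\sum_{k:\,\theta_z(k)>0}\frac{x(k)y(k)}{\theta_z(k)},\qquad \langle x,y\rangle_f=\sum_{z\in Z_f}\mu_f(z)\langle x_z,y_z\rangle_z .$$

Their norms are $\|\cdot\|_z$ and $\|\cdot\|_f$. The Euclidean norm is $|\cdot|$.

We call $\theta$ *regular* if there are a closed convex polyhedral cone $\Gamma\subset\mathbb R^d$ with nonempty interior, $d\ge 0$, and a $C^2$ map $\psi$ defined near $0\in\mathbb R^d$, with the following properties:

- $\psi(0)=\theta$, and $\psi$ maps a neighbourhood of $0$ in $\Gamma$ homeomorphically onto a neighbourhood of $\theta$ in $\Theta$;
- all members of the latter neighbourhood have the same zero entries.

If $\Gamma=\mathbb R^d$, we call $\theta$ *interior*. Let $\Psi_z:\mathbb R^d\to H_z$ be the derivative at $0$ of row $z$ of $\psi$, and put $\Psi_f=(\Psi_z)_{z\in Z_f}$. The cone $\mathcal C_f(\theta)=\Psi_f\Gamma\subset H_f$ is the tangent cone of the family at $\theta$, as seen under $f$.

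## 3. The Policy $\pi^*_{a_0}$ and Theorems

The policy $\pi^*_{a_0}$ of [1] starts with an arbitrary action $a_0$. At each time $t\ge1$ it takes a maximizer $\hat\theta_t$ of the likelihood $\prod_{s<t}\eta_{z_s}(X_{s+1})$ over $\eta\in\Theta$, and an action with $z_t\in\mathcal O(\hat\theta_t)$. Ties may be broken by any function of the history. All statements below concern this policy.

Condition (C) of [1] requires distinct parameter values to differ in every entry. We replace it by two conditions.

**(D)** If $\theta$ has an $f$-twin, then $\theta$ is regular and $\Psi_f$ is injective.

**(E)** If $\theta'$ is an $f$-twin of $\theta$, then $\mathcal C_f(\theta)$ is not contained in the linear span of $\mathcal C_f(\theta')$. Also, no face of $\mathcal C_f(\theta)$ has the same span as a face of $\mathcal C_f(\theta')$.

Faces are nonempty, and a cone is a face of itself. For interior twins, (E) says only that neither tangent space contains the other. Under (C) there are no twins, so (D) and (E) hold vacuously.

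**Theorem 1.** Assume (B), (D) and (E). Then $\pi^*_{a_0}$ is optimal for every $r$ and $a_0$. More precisely, for each $\theta\in\Theta$ there is $c>0$ such that

$$\frac1T\sum_{t<T}r(z_t)\to g(\theta)\quad P_\theta\text{-a.s.},\qquad R_T(\theta)=O\big(T/(\log T)^{c}\big).$$

If $\theta$ has no twin, then $R_T(\theta)=O(1)$.

For regular $f$-twins $\theta,\theta'$, let $\Pi,\Pi'$ be the nearest point projections of $H_f$ onto $\mathcal C_f(\theta),\mathcal C_f(\theta')$. Put

$$Q(x)=\|\Pi x\|_f^2-\|\Pi'x\|_f^2,\qquad \kappa=\max_{\|x\|_f\le1}Q(x)\in[0,1].$$

Then $\kappa=0$ exactly when $\mathcal C_f(\theta)\subset\mathcal C_f(\theta')$. For interior twins, the decomposition by principal angles gives $\kappa=\sin\varphi$, where $\varphi$ is the largest angle that a vector of $\mathcal C_f(\theta)$ makes with $\mathcal C_f(\theta')$.

**Theorem 2.** Assume (B) and (D). Let $\theta,\theta'$ be positive $f$-twins, neither of which has any other twin. Suppose that $\theta'$ is a decoy for $\theta$, in the sense that $\mathcal O(\theta')=Z_f$ and $g(\theta')<g(\theta)$.

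(i) If (E) holds, then $\kappa>0$ and
$$R_T(\theta)=T/(\log T)^{\kappa+o(1)}.$$
Moreover, $P_{\theta'}$-almost surely, both $\theta$ and $\theta'$ are limit points of $\hat\theta_t$.

(ii) If $\kappa=0$, and $\theta_z\ne\theta'_z$ for all $z\in\mathcal O(\theta)\setminus Z_f$, then $\liminf_T R_T(\theta)/T>0$.

Thus Theorem 1 covers cases where the estimate is inconsistent.

**Corollary 1.** Let $\Theta$ consist of positive arrays and satisfy (D). Suppose that each value has at most one twin and that all twins are interior. Then $\pi^*_{a_0}$ is optimal for every $r$ if and only if (E) holds.

**Corollary 2.** Let $N\ge2$ and let $\Theta_0$ be any finite set of positive arrays. Its points can be replaced by arbitrarily short segments centred at them, chosen independently of $r$, so that $\pi^*_{a_0}$ computed over the enlarged set is optimal. No identifiability of $\Theta_0$ is needed.

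**Corollary 3.** Let $K\ge2$ and $1\le d\le\frac23N(N-1)$. For a residual set of $C^\infty$ maps $\chi$ from $\mathbb R^d$ to the positive arrays, $\pi^*_{a_0}$ is optimal on $\Theta=\chi([0,1]^d)$ for every $r$.

Twins cannot in general be perturbed away once $d\ge\frac12N(N-1)$, because transversal double points persist.

**Example.** Let $N=K=2$, with return $1$ in state 1 and $0$ in state 2. Fix $0\le\alpha\le\pi/4$. Let $\Theta$ consist of the two segments $\theta^\pm(u)$, $|u|\le1/10$, with the following probabilities of moving to state 1.

| | from state 1 | from state 2 |
|---|---|---|
| action 1 | $\frac12+u\cos\alpha$ | $\frac12\pm u\sin\alpha$ |
| action 2 | $\frac12\pm\frac14+u$ | $\frac12\pm\frac14+u$ |

For every $\alpha$, the value $\theta^-(0)$ is a decoy for $\theta^+(0)$ with $f\equiv1$. The tangent lines meet at the angle $2\alpha$. For $\alpha=0$ the regret at $\theta^+(0)$ is linear. For $\alpha>0$ the policy is optimal on all of $\Theta$, and that regret is $T/(\log T)^{\sin2\alpha+o(1)}$.

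## 4. Proof of Theorems

Fix the true value $\theta$. We realize the process from independent sequences $\omega_{z,1},\omega_{z,2},\dots$ of independent states with law $\theta_z$: the $l$-th use of $z$ leads to $\omega_{z,l}$. Let $e_k$ be the unit vectors of $\mathbb R^S$, and put

$$Y_z(l)=\sum_{j\le l}(e_{\omega_{z,j}}-\theta_z),\qquad \nu_t(z)=\#\{s<t:z_s=z\},\qquad L_t(\eta)=\sum_{s<t}\log\frac{\eta_{z_s}(X_{s+1})}{\theta_{z_s}(X_{s+1})}.$$

Since $e^{L_t(\eta)}$ is a nonnegative supermartingale,

$$P_\theta\big(\sup_tL_t(\eta)\ge x\big)\le e^{-x}.\tag{2}$$

Below, $n$ is a sufficiently large power of 2, and *block $n$* is the time interval $[n,2n)$. The positive constants $c,C$ depend neither on $n$ nor on the sample path. The symbol $\tilde O$ hides a power of $\log n$. *With high probability* means outside an event of probability $O(n^{-2})$. By Hoeffding's inequality, for suitable $C$ the event

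$$\Omega_n=\Big\{|Y_z(l')-Y_z(l)|\le C\sqrt{(l'-l)\log n}\ \text{ for all } z \text{ and } 0\le l<l'\le2n\Big\}$$

has high probability.

**Lemma 2.** On $\Omega_n$, for every time interval $I\subset[0,2n)$ with $|I|\ge\log^2n$, there is an $f$ such that each transition $(z,k)$ with $z\in Z_f$ and $\theta_z(k)>0$ occurs at least $c|I|$ times in $I$.

*Proof.* If $z$ is used $\nu_I(z)$ times in $I$, then $(z,k)$ occurs $\nu_I(z)\theta_z(k)+O(\sqrt{|I|\log n})$ times. Hence

$$\sum_a\nu_I(k,a)=\sum_z\nu_I(z)\theta_z(k)+O\big(\sqrt{|I|\log n}\big).\tag{3}$$

The errors are $o(|I|)$ uniformly. By compactness and Lemma 1(ii), $\nu_I/|I|$ is within $o(1)$ of a convex combination of the $\mu_f$. Some $f$ has weight at least $K^{-N}$ in it. ∎

**Lemma 3.** On $\Omega_n$, for $n\le t\le2n$ and $\eta\in\Theta$,

$$L_t(\eta)\le C\log n-\tfrac14\sum_z\nu_t(z)|\eta_z-\theta_z|^2.\tag{4}$$

The distance from $\hat\theta_t$ to the set consisting of $\theta$ and its twins is $o(1)$, uniformly on $\Omega_n$ and in these $t$.

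*Proof.* Let $p_z$ be the empirical row of a used pair $z$. Then

$$L_t(\eta)=\sum_z\nu_t(z)\{\mathrm{KL}(p_z\|\theta_z)-\mathrm{KL}(p_z\|\eta_z)\}.$$

The first divergence is at most $\|p_z-\theta_z\|_z^2\le C\log n/\nu_t(z)$. By Pinsker's inequality the second is at least $\frac14|\eta_z-\theta_z|^2-\frac12|p_z-\theta_z|^2$. This gives (4).

Since $L_t(\hat\theta_t)\ge0$, Lemma 2 for $[0,t)$ shows that $\hat\theta_t-\theta=\tilde O(n^{-1/2})$ on some $Z_f$. Compactness gives the last assertion. ∎

If $\theta$ has no twin, Lemmas 1 and 3 show that $\gamma_\theta(z_t)=0$ throughout block $n$ on $\Omega_n$. Then (1) gives $R_T(\theta)=O(1)$. The Borel–Cantelli lemma and the strong law for martingales give the almost sure convergence in Theorem 1.

From now on assume (D) and suppose that $\theta$ has twins. They are finite in number. Indeed, the values agreeing with $\theta$ on a given $Z_f$ form a compact set, whose points are isolated by (D). Denote $\theta$ and its twins by $\theta^0=\theta,\theta^1,\theta^2,\dots$. Attach the index $i$ to the objects belonging to $\theta^i$, and put

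$$W_i=\{z:\theta^i_z=\theta_z\}.$$

Let $U_i$ be the image under $\psi_i$ of the part of $\Gamma_i$ in a small closed ball about $0$. We choose the balls so that the $U_i$ are disjoint and every $\eta=\psi_i(u)\in U_i$ satisfies the following:

- $\mathcal O(\eta)\subset\mathcal O(\theta^i)$, and $\eta$ has the same zero entries as $\theta^i$;
- $|\eta_z-\theta_z|\ge c$ for $z\notin W_i$;
- $\sum_{z\in Z_f}|\eta_z-\theta_z|^2\ge c|u|^2$ whenever $Z_f\subset W_i$ and $\Psi_{i,f}$ is injective.

On $\Omega_n$, for $n\le t\le 2n$, the estimate lies in one set $U_{i_t}$. We say that $i_t$ *leads* at time $t$. Thus $z_t\in\mathcal O(\theta^{i_t})$.

We say that $i$ is *alive* at $t$ if $L_t(\theta^i)>-\infty$ and at most $\log^2n$ steps before $t$ used a pair outside $W_i$. Index $0$ is always alive, and by (4) so is the leader. For fixed $n$, an index that has ceased to be alive stays so.

Define a vector $\sigma_i(t)$, a symmetric matrix $J_i(t)$ and a number $m_i(t)$ by

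$$u\cdot\sigma_i(t)=\sum_{z\in W_i}\langle\Psi_{i,z}u,Y_z(\nu_t(z))\rangle_z,\qquad u\cdot J_i(t)u=\sum_{z\in W_i}\nu_t(z)\|\Psi_{i,z}u\|_z^2,$$

$$m_i(t)=\max_{u\in\Gamma_i}\big\{u\cdot\sigma_i(t)-\tfrac12u\cdot J_i(t)u\big\}.\tag{5}$$

**Lemma 4.** On $\Omega_n$, suppose that some index other than $0$ is alive at $t\in[n,2n]$. Then, for every alive $i$, the eigenvalues of $J_i(t)$ lie in $[cn,Cn]$, and

$$\ell_i(t):=\max_{U_i}L_t=L_t(\theta^i)+m_i(t)+\tilde O(n^{-1/2}).$$

*Proof.* Take $f$ from Lemma 2 for $[0,t)$. Then $Z_f\subset W_i$ for every alive $i$. So the alive values are $f$-twins of one another, and each of their maps $\Psi_{i,f}$ is injective. This bounds $J_i(t)$.

Since $\sigma_i(t)=\tilde O(\sqrt n)$, the maximizer in (5) is $\tilde O(n^{-1/2})$. Since $L_t(\theta^i)=\tilde O(1)$, inequality (4) gives the same bound for the coordinate $u$ of a maximizer of $L_t$ on $U_i$.

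For $u\in\Gamma_i$ of this size, the pairs outside $W_i$ contribute $\tilde O(n^{-1/2})$ to $L_t(\psi_i(u))-L_t(\theta^i)$. For $z\in W_i$ write $y=\psi_i(u)_z-\theta_z=\Psi_{i,z}u+O(|u|^2)$, $\nu=\nu_t(z)$ and $Y=Y_z(\nu)$. The contribution of $z$ is

$$\sum_{k:\,\theta_z(k)>0}(\nu\theta_z(k)+Y(k))\log\Big(1+\frac{y(k)}{\theta_z(k)}\Big)=\langle\Psi_{i,z}u,Y\rangle_z-\frac\nu2\|\Psi_{i,z}u\|_z^2+O(|Y||u|^2+\nu|u|^3).$$

The error is $\tilde O(n^{-1/2})$. ∎

If the leader changed very often, the actions taken might together be optimal for none of the $\theta^i$. The next two lemmas exclude this. The first is a discrete form of Tanaka's formula.

**Lemma 5.** Let $y_t$ and $a_t$ be functions of $h_t$, let $\zeta_t$ be bounded vector martingale differences, and let $\tau\in[n,2n]$ be random. Suppose that on $\Omega_n$, from time $n$ up to time $\tau$,

$$y_{t+1}-y_t=a_t\cdot\zeta_t+\epsilon_t,\qquad y_t=\tilde O(\sqrt n),\quad a_t=\tilde O(1),\quad \sum_t|\epsilon_t|=\tilde O(\sqrt n).$$

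Then, for any given $\rho>0$, with high probability

$$\sum_{n\le t<\tau}(y_{t+1}-y_t)^2\,1\{|y_t|\le\rho,\ |y_{t+1}|\le\rho\}=\tilde O(\rho\sqrt n).$$

*Proof.* Let $\phi(0)=0$ and $\phi'(y)=\max(-\rho,\min(y,\rho))$. By convexity, each summand is at most

$$2\{\phi(y_{t+1})-\phi(y_t)-\phi'(y_t)(y_{t+1}-y_t)\}.$$

The telescoping terms and the $\epsilon_t$ contribute $\tilde O(\rho\sqrt n)$. So does $\sum\phi'(y_t)a_t\cdot\zeta_t$, by the maximal form of Azuma's inequality. To apply that inequality, replace $a_t$ by $0$ whenever it exceeds its stated bound. This changes nothing before $\tau$ on $\Omega_n$. ∎

**Lemma 6.** Under (E), with high probability the leader changes $\tilde O(n^{5/6})$ times in block $n$.

*Proof.* Work on $\Omega_n$ and count the changes from $i$ to $j\neq i$. Such a change from $t$ to $t+1$ requires both indices to be alive at $t$. Let $\tau$ be the last time in $[n,2n]$ at which both are alive. If there is none, there is nothing to count.

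Only $\tilde O(1)$ steps before $\tau$ use a pair outside $W=W_i\cap W_j$. Call these steps exceptional. Cut $[n,\tau)$ into windows of length $\lceil\log^2n\rceil$. Discard the incomplete window and those containing an exceptional step. This loses $\tilde O(1)$ steps. In each retained window, Lemma 2 provides an $f$ with $Z_f\subset W$, all of whose transitions occur in the window. For any $f$ with $Z_f\subset W$, the values $\theta^i,\theta^j$ are $f$-twins.

*Step 1: reduction to subspaces.* Let $V$ be the span of a face of $\Gamma_i$. Let $u_t$ and $\bar m_t$ be the maximizer and the maximum in (5) with $V$ in place of $\Gamma_i$. Then $u_t=B_t\sigma_i(t)$, where $B_t$ is the inverse on $V$ of the form $J_i(t)$ restricted to $V$, extended by zero on $V^\perp$. We have $B_t=O(n^{-1})$ and $B_{t+1}-B_t=O(n^{-2})$.

The increment $\zeta_t=\sigma_i(t+1)-\sigma_i(t)$ is a bounded martingale difference. On a transition $(z,k)$ with $z\in W_i$ it satisfies

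$$u\cdot\zeta_t=(\Psi_{i,z}u)(k)/\theta_z(k).\tag{6}$$

For $t<\tau$ it follows that

$$u_{t+1}-u_t=B_t\zeta_t+\tilde O(n^{-3/2}),\qquad \bar m_{t+1}-\bar m_t=u_t\cdot\zeta_t+\tilde O(n^{-1}).\tag{7}$$

Define $V',u'_t,\bar m'_t,\zeta'_t$ in the same way from a face of $\Gamma_j$, and put

$$x_t=\sqrt n\,\{L_t(\theta^i)+\bar m_t-L_t(\theta^j)-\bar m'_t\}.$$

When applying Lemma 5, we set these quantities to zero on histories where they are undefined.

At a nonexceptional step, $L_t(\theta^i)$ and $L_t(\theta^j)$ do not change, while $m_i$ and $m_j$ change by $\tilde O(n^{-1/2})$. The maximizer in (5) lies in the relative interior of some face, and therefore maximizes over the span of that face. By Lemma 4, a change of leader at a nonexceptional step thus forces $x_t=\tilde O(1)$ for one of the finitely many choices of $(V,V')$. Fix this choice.

*Step 2: the two fitted models are seldom close.* Fix $f$ with $Z_f\subset W$. By (E), the spaces $\Psi_{i,f}V$ and $\Psi_{j,f}V'$ differ. By symmetry, suppose that the first is not contained in the second. A unit linear functional vanishing on the second but not on the first yields a nonzero $b\in V$ with

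$$|b\cdot u|\le|\Psi_{i,f}u-\Psi_{j,f}u'|\qquad(u\in V,\ u'\in V').$$

Put $y_t=n\,b\cdot u_t$. By (7), Lemma 5 applies with $a_t=nB_tb$. This vector has length between $c$ and $C$, and varies by $\tilde O(n^{-1})$ within a window.

Each retained window contains all transitions of some $f'$ for which $\Psi_{i,f'}$ is injective. By (6), it therefore contains a step with $|y_{t+1}-y_t|\ge c$. If $|y_t|\le n^{1/3}$ somewhere in the window, then $|y_t|\le2n^{1/3}$ throughout it, endpoints included. By Lemma 5 there are, with high probability, only $\tilde O(n^{5/6})$ such windows. Discard them for every $f$. In the remaining windows,

$$|\Psi_{i,f}u_t-\Psi_{j,f}u'_t|\ge n^{-2/3}\quad\text{for all } f \text{ with } Z_f\subset W.\tag{8}$$

*Step 3: counting.* By (7),

$$x_{t+1}-x_t=\sqrt n\,(u_t\cdot\zeta_t-u'_t\cdot\zeta'_t)+\epsilon_t,$$

where $\epsilon_t=O(\sqrt n)$ at exceptional steps and $\epsilon_t=\tilde O(n^{-1/2})$ otherwise. So Lemma 5 applies to $x_t$.

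Within a window, $u_t$ and $u'_t$ vary by $\tilde O(n^{-1})$. By (6) and (8), each remaining window contains a step with $|x_{t+1}-x_t|\ge cn^{-1/6}$. If the window contains a change of leader belonging to $(V,V')$, then $x_t=\tilde O(1)$ throughout it. Lemma 5, with $\rho$ a power of $\log n$, bounds the number of these windows by $\tilde O(n^{1/2}n^{1/3})$. Each window has $\tilde O(1)$ steps, so the lemma follows. ∎

**Lemma 7.** Under (E) there is an event $G_n\subset\Omega_n$ of high probability on which, for every index $j$ and every interval $I$ in block $n$,

$$\sum_{t\in I}g(\theta^{i_t})-\tilde O(n^{5/6})\le\sum_{t\in I}r(z_t)\le|I|\,g(\theta^j)+C\,\#\{t\in I:z_t\notin W_j\}+\tilde O(\sqrt n).\tag{9}$$

*Proof.* Write $v_j=v_{\theta^j}$. If $z_t\in W_j$, then $(*)$ gives

$$r(z_t)\le g(\theta^j)+v_j(X_t)-\theta_{z_t}\cdot v_j,$$

with equality if $j=i_t$. As the leader is alive, only $\tilde O(1)$ steps have $z_t\notin W_{i_t}$.

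By Azuma's inequality, with high probability we may replace $\theta_{z_t}\cdot v_j$ by $v_j(X_{t+1})$ at a cost $\tilde O(\sqrt n)$, uniformly in $I$. This holds both for fixed $j$ and for $j=i_t$, where $i_t=0$ if there is no leader. For fixed $j$ the sum then telescopes. For $j=i_t$ it telescopes between changes of leader, and Lemma 6 applies. ∎

Call $j$ *low* if $g(\theta^j)<g(\theta)$. Fix $0<\varepsilon\le1$ and let $T$ be large. Let $G^T$ be the intersection of the $G_n$ with $n\ge T^{1/8}$. Its complement has probability $O(T^{-1/4})$. We say that *escape* occurs if some block $n\in[T^{1/8},2\sqrt T]$ contains an interval of length at least $\varepsilon n$ in which no low index leads.

Suppose that $G^T$ holds and escape occurs. By (9), for each low $j$ at least $c\varepsilon n$ steps of that interval lie outside $W_j$. So no low index is alive in block $2n$, and none leads there. By induction, none leads in any later block. Summing (9) with $j=0$ over the blocks, we obtain

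$$\sum_{t<T'}r(z_t)=T'g(\theta)+O\big((T')^{9/10}\big)\qquad\text{for all }T'\ge T.\tag{10}$$

The last lemma supplies the fluctuation that causes escape. Put $\Lambda=\log\log T$.

**Lemma 8.** Fix $\delta>0$, numbers $w_z\ge0$ and vectors $b_z\in H_z$ with $\sum_zw_z\|b_z\|_z^2<2$. With probability $1-O(1/\log T)$ there is a power of two $n\in[T^{1/4},T^{1/2}]$ such that

$$\big|Y_z(l)-l\sqrt{\Lambda/n}\;b_z\big|\le\delta\sqrt{n\Lambda}\qquad\text{for all }z\text{ and }l\le w_zn.\tag{11}$$

*Proof.* Choose powers of two $n_0<n_1<\cdots$ in this range, at least $c\log T/\Lambda$ of them, with successive ratios in $[\log T,2\log T]$. For $n=n_k$, $k\ge1$, consider the variables $\omega_{z,l}$ with $w_zn_{k-1}<l\le w_zn$. Let $A_k$ be the event that, for each $z$, all partial sums over this range of

$$e_{\omega_{z,l}}-\theta_z-\sqrt{\Lambda/n}\,b_z$$

have length at most $\frac\delta2\sqrt{n\Lambda}$. The events $A_k$ are independent.

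Change the laws of these variables to $\theta_z+\sqrt{\Lambda/n}\,b_z$. Under the new law, $A_k$ has probability $1-o(1)$ by Kolmogorov's inequality. The logarithm of the likelihood ratio of the new law to the old has mean $(\frac12\sum_z w_z\|b_z\|_z^2+o(1))\Lambda$ and variance $O(\Lambda)$. Hence $P_\theta(A_k)\ge\frac12e^{-\beta\Lambda}$ for a fixed $\beta<1$. The probability that no $A_k$ occurs is at most

$$\exp\{-c(\log T)^{1-\beta}/\Lambda\}=O(1/\log T).$$

By Hoeffding's inequality, outside an event of probability $O(1/T)$, the left side of (11) with $n=n_k$ is at most $\frac\delta2\sqrt{n_k\Lambda}$ for all $k\ge1$ and all $l\le w_zn_{k-1}$. Together with $A_k$, this gives (11). ∎

**Proof of Theorem 1.** For $i\ne0$ and $Z_f\subset W_i$, the vectors $u$ with $\Psi_{0,f}u\in\operatorname{range}\Psi_{i,f}$ form a proper subspace, by (E). Since $\Gamma_0$ has nonempty interior, some $u^*\in\Gamma_0$ avoids all these subspaces. Scale it so that $b_z=\Psi_{0,z}u^*$ satisfies $\sum_z\|b_z\|_z^2<1$. Apply Lemma 8 with $w_z=2$ and $\delta\le1$.

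Suppose that $G^T$ and (11) hold, and that some $i\ne0$ leads at a time $t$ of that block $n$. Put $a=\sqrt{\Lambda/n}$. By (11) and Lemma 4, the maximizer in (5) is $O(a)$. For $j\in\{0,i\}$ and $u=O(a)$,

$$u\cdot\sigma_j(t)-\tfrac12u\cdot J_j(t)u=\tfrac12\sum_{z\in W_j}\nu_t(z)\big\{\|ab_z\|_z^2-\|\Psi_{j,z}u-ab_z\|_z^2\big\}+O(\delta\Lambda),$$

with constants independent of $\delta$.

For $j=0$ we have $W_0=Z$, and $u=au^*$ makes every subtracted term vanish. For $j=i$, Lemma 2 gives an $f$ with $Z_f\subset W_i$ and $\nu_t\ge cn$ on $Z_f$. By the choice of $u^*$, the subtracted terms then total at least $cna^2=c\Lambda$ for every $u$. Hence

$$m_0(t)-m_i(t)\ge(c-C\delta)\Lambda.$$

Take $\delta$ small. Since $\ell_i(t)\ge\ell_0(t)$, Lemma 4 gives $L_t(\theta^i)\ge c_1\Lambda$ for a constant $0<c_1\le1$. By (2), this has probability at most $(\log T)^{-c_1}$ for each $i$.

Thus, with probability $1-O((\log T)^{-c_1})$, the event $G^T$ holds and index $0$ leads throughout block $n$. Then escape occurs and (10) holds. Taking $T'=T$ gives the regret bound. Letting $T'\to\infty$, and then $T\to\infty$, gives almost sure convergence. ∎

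**Proof of Theorem 2.** We use the lemmas with each of $\theta,\theta'$ as the true value, so we name the two indices by these values. Let $\lambda_t$ be the logarithm of the likelihood ratio of $\theta'$ to $\theta$ at time $t$. Its increments are bounded, and vanish when $z_t\in Z_f$. Define $\xi_t\in H_f$ by

$$(\xi_t)_z=\frac{Y_z(\lfloor t\mu_f(z)\rfloor)}{\mu_f(z)\sqrt t}.$$

Suppose that $\Omega_n$ holds and that

$$\#\{s<2n:z_s\notin Z_f\}\le n^{9/10}.\tag{12}$$

By (3) and the uniqueness of $\mu_f$, we have $\nu_t(z)=t\mu_f(z)+O(n^{9/10})$ in block $n$. For $u=\tilde O(n^{-1/2})$, the expression maximized in (5) is therefore

$$\langle\sqrt t\,\Psi_{i,f}u,\xi_t\rangle_f-\tfrac12\|\sqrt t\,\Psi_{i,f}u\|_f^2+\tilde O(n^{-1/20}).$$

Both quadratic functions have maximizers of that size. Over a closed convex cone, the maximum of $\langle y,\xi\rangle_f-\frac12\|y\|_f^2$ is half the squared norm of the projection of $\xi$. So, under either true value, Lemma 4 gives

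$$\ell_{\theta'}(t)-\ell_\theta(t)=\lambda_t-\tfrac12Q(\xi_t)+o(1)\tag{13}$$

whenever both indices are alive. In particular, (13) holds whenever the false index leads.

*Upper bound in (i).* Condition (E) gives $\kappa>0$. Let $\theta$ be true, fix $0<\varepsilon<\kappa/3$, and choose a unit vector $x\in H_f$ with $Q(x)=\kappa$. Apply Lemma 8 with

$$b=\sqrt{2(1-2\varepsilon)}\;x,\qquad w_z=(1+\varepsilon)\mu_f(z),$$

both being zero off $Z_f$. Suppose that $G^T$ and (11) hold but escape, with this $\varepsilon$, does not occur.

For each power of two $n'\in[T^{1/8},\sqrt T]$, the index $\theta'$ then leads somewhere in block $2n'$. So only $\tilde O(1)$ steps of block $n'$ use a pair on which $\theta$ and $\theta'$ differ. By (9) with the index $\theta'$, the index $\theta$ leads only $\tilde O((n')^{5/6})$ times in block $n'$. At all other times $f$ is used. Summing over the blocks gives (12) for the $n$ of (11).

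At some time $t\in[n,(1+\varepsilon)n]$ the index $\theta'$ leads. There (11) gives $\xi_t=\sqrt{t\Lambda/n}\;b+O(\delta\sqrt\Lambda)$. For small $\delta$, (13) yields

$$\lambda_t\ge\{(1-2\varepsilon)\kappa-C\delta\}\Lambda-o(1)\ge(\kappa-3\varepsilon)\Lambda .$$

By (2) and (10),

$$R_T(\theta)\le CT(\log T)^{-\kappa+3\varepsilon}+O(T/\log T).$$

*Lower bound in (i).* Let $\theta'$ be true. Almost surely $G_n$ holds for all large $n$. By (9) with the true index, $\theta$ leads only $\tilde O(n^{5/6})$ times in block $n$. Hence (12) holds for all large $n$, and $\nu_t/t\to\mu_f$.

For a unit vector $x$, the sequence $\langle x,\sqrt t\,\xi_t\rangle_f$ has bounded, independent, centred increments and variance $t+O(1)$. The law of the iterated logarithm, applied to finite nets of the unit sphere, gives

$$\limsup_t\frac{\|\xi_t\|_f^2}{2\log\log t}\le1\quad\text{a.s.}$$

For large $t$, the value $\lambda_t$ can change only when $\theta$ leads. At such a time (13) gives

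$$\lambda_t\le\tfrac12Q(\xi_t)+o(1)\le(\kappa+o(1))\log\log t.\tag{14}$$

Since the increments are bounded, $\limsup_T\lambda_T/\Lambda\le\kappa$ almost surely. Hence the event

$$B_T=\{\lambda_T\le(\kappa+\varepsilon)\Lambda,\ \ \nu_T(z)\ge T\mu_f(z)/2\ \text{ for all }z\}$$

has $P_{\theta'}$-probability tending to 1. For large $T$,

$$P_\theta(B_T)=E_{\theta'}[e^{-\lambda_T};B_T]\ge\tfrac12(\log T)^{-\kappa-\varepsilon}.$$

Now $\sum_z\mu_f(z)\gamma_\theta(z)=g(\theta)-g(\theta')>0$. So (1) gives $R_T(\theta)\ge cT(\log T)^{-\kappa-\varepsilon}-O(1)$. As $\varepsilon$ is arbitrary, the rate is proved.

*Limit points in (i).* By Theorem 1, the event that only $f$ is used from a given time $t_0$ onward is $P_\theta$-null. On this event the likelihood ratio is constant after $t_0$, so it is also $P_{\theta'}$-null. Thus, $P_{\theta'}$-almost surely, $\theta$ leads infinitely often. So does $\theta'$, as shown above. Lemma 3 now shows that both are limit points.

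*Proof of (ii).* Let $\theta'$ be true. Lemmas 2–4 do not use (E). Almost surely, in all large blocks, a pair outside $Z_f$ is used only when $\theta$ leads, and by hypothesis the two values differ on that pair. As the leader is alive, each such block has $\tilde O(1)$ steps of this kind. Hence (12) holds for all large $n$.

Since $Q\le0$, the first inequality in (14) shows that $\sup_t\lambda_t<\infty$ almost surely. Replace $(\kappa+\varepsilon)\Lambda$ in $B_T$ by a large constant. Then $P_{\theta'}(B_T)\ge\frac12$ for large $T$, so $P_\theta(B_T)\ge c$. By (1) the regret is linear. ∎

**Proof of Corollary 1.** Positivity implies (B), so sufficiency follows from Theorem 1. If (E) fails, there are $f$-twins with $\mathcal C_f(\theta)\subset\mathcal C_f(\theta')$. Choose a pair $z^*=(s^*,a^*)$ and a vector $v$ with $\theta_{z^*}\cdot v>\theta'_{z^*}\cdot v$. Then $z^*\notin Z_f$. Put

$$r(s,f(s))=v(s)-\theta_{(s,f(s))}\cdot v,\qquad r(z^*)=v(s^*)-\tfrac12(\theta_{z^*}+\theta'_{z^*})\cdot v.$$

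Give every other pair a return so negative that it belongs to neither $\mathcal O(\theta)$ nor $\mathcal O(\theta')$.

Under $\theta'$, equation $(*)$ is solved by $(0,v)$, and $\mathcal O(\theta')=Z_f$. Under $\theta$, changing $f(s^*)$ to $a^*$ gives a positive average return. Theorem 2(ii) therefore applies. ∎

**Proof of Corollary 2.** Take the segment through the $j$-th point in the direction whose rows are $e_1-e_2$ at the pairs $(1,a)$, $j(e_1-e_2)$ at the pairs $(2,a)$, and zero elsewhere. Sufficiently short segments are disjoint and positive.

Restricted to any $Z_f$, these directions are nonzero and pairwise nonparallel. So, for short segments, two restrictions are either disjoint or meet only at their centres. All twins are therefore centres, and (D) and (E) hold. ∎

**Proof of Corollary 3.** Put $p=N(N-1)$, and let $\chi_f$, with values in a space of dimension $p$, be the restriction of $\chi$ to the rows of $f$. The multijet transversality theorem [14, Chapter II] states that, for a residual set of maps, the jets at pairs of distinct points are transversal to any given finite family of submanifolds. Since $Kp>2d$, a residual set of maps $\chi$ are also injective immersions [14]. For these, every point of $\Theta$ is regular.

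The conditions $\chi_f(x)=\chi_f(y)$ and $\operatorname{rank}d\chi_f(x)<d$ together have codimension at least $p+(p-d+1)>2d$. They are therefore avoided at distinct points $x,y$, which gives (D).

Next require transversality to the condition that $x,y$ lie in two given open faces of the cube and $\chi_f(x)=\chi_f(y)$. At any pair of $f$-twins, the images of the tangent spaces of those faces then span $\mathbb R^p$. Every face of each tangent cone contains the corresponding image and has dimension at most $d<p$. So the span of a face of one cone cannot contain a face of the other. This gives (E). ∎
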